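# A Short Regret Proof for Multi-Agent Reinforcement Learning with Submodular Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative multi-agent reinforcement learning with a monotone submodular team reward and unknown, independent transitions. Chen, Qian, Xing, Zhou and Crawford (2026) proposed the algorithm UCB-GVI and stated a $1/2$-regret bound of $\widetilde O(S^2AH^3K^2+H^2KS\sqrt{AT})$. We give a short proof based on coupling each agent's real and simulated trajectories. The proof also removes the first term of the bound.

We cap the value estimates at the horizon $H$. The original analysis assumes that optimistic values are at most $H$, although its pseudocode does not enforce this. We show that without the cap the explicit bound of that analysis is false, while its leading term remains valid.

## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), a team learns to maximize a shared reward. In tasks such as surveillance and mapping, two agents may observe the same target, so the value of an additional agent decreases as the team grows. Submodular rewards describe this effect.

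Chen et al. (2026) formulated an episodic model of such tasks. Their algorithm, UCB-GVI, plans for one agent at a time in an estimated model. Their main theorem (Theorem 2 there) says that it earns half of the optimal joint value, up to a regret of order $\sqrt T$. The proof introduces optimistic values on the joint state space and expands the product transition kernel in two ways. It then solves one recursion over agents and another over time.

These steps can be avoided. The greedy algorithm measures marginal rewards in the *estimated* model, whereas exploration bonuses are easy to sum in the *true* model. If the two models are coupled, both quantities can be read from the part of the trajectory on which they agree.

Our contributions are the following.

1. We prove the regret bound for UCB-GVI with values capped at $H$, keeping the original bonus, sample size and benchmark (Section 4.1). The bound has an explicit constant and no term quadratic in $K$. The whole proof is Appendix A, and it uses only the Hoeffding and Azuma inequalities.
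2. We examine the pseudocode without the cap (Section 4.2). It has the same leading term, but it can violate the explicit bound derived by Chen et al. The main proof does not depend on this section.

## 2 Related Work

### 2.1 Multi-Agent Reinforcement Learning

The model, the algorithm and the decomposition into marginal rewards are due to Chen et al. (2026). Theirs is the only earlier regret analysis of UCB-GVI that we know. Kumar et al. (2017) gave approximation guarantees for decentralized planning with submodular rewards. Zolfimoselo et al. (2026) extended sequential greedy planning to trajectory rewards under known dynamics. Liu et al. (2026) studied regret against a different benchmark, the stagewise optimum at the states the learner visits.

### 2.2 Submodular Maximization under Matroid Constraint

The factor $1/2$ comes from the greedy analysis of Fisher et al. (1978). Chen et al. adapt it by comparing two teams of agents. Our Lemma 2 is the same inequality. We apply it pointwise, which lets the optimal team run in the true model while the greedy team runs in the estimated one.

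### 2.3 Regret Analysis in Tabular RL

Total variation confidence sets and the counting of visits follow Jaksch et al. (2010); see Neu and Pike-Burke (2020) for a general treatment. The cap, and the $1+1/H$ device in Appendix B.1, appear in Azar et al. (2017). Osband and Van Roy (2014) bound the error of a product kernel by the sum of the errors of its factors.

Our coupling is the classical maximal coupling. Lobel and Parr (2024) used the corresponding overlap of two distributions to sharpen the simulation lemma. Here we use it to charge rewards to one model and bonuses to the other.

## 3 Preliminaries

### 3.1 Multi-Agent MDP and Episode Dynamics

There are $K$ agents, a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, and a horizon $H$. We write $x=(s,a)$ for an element of $\mathcal X=\mathcal S\times\mathcal A$.

Agent $i$ starts each episode at $\bar s^i$. From the pair $x_h^i$ at step $h$, it moves to a state drawn from the unknown distribution $P_{i,h}(\cdot\mid x_h^i)$, independently of the other agents. A joint policy may use the states of all agents. A policy is *decomposable* if each agent acts independently, using only its own state.

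For a kernel $M$, we write $MV(x)=\sum_{s'}M(s'\mid x)V(s')$. The total variation distance is
$$\mathrm{TV}(p,q)=\max_{C\subseteq\mathcal S}\,\bigl(p(C)-q(C)\bigr)=1-\sum_s\min\{p(s),q(s)\}.$$

### 3.2 Submodular Rewards

The reward at step $h$ is $f(\{x_h^1,\dots,x_h^K\})$, where $f:2^{\mathcal X}\to[0,1]$ is given by an oracle. Let $\Delta f(B,x)=f(B\cup\{x\})-f(B)$.

**Assumption 1 (Monotone submodular reward).** For all $B\subseteq B'\subseteq\mathcal X$ and $x\in\mathcal X$, we have $\Delta f(B,x)\ge\Delta f(B',x)\ge0$.

The value of a policy is $J(\pi)=\mathbb E_\pi\sum_{h=1}^H f(\{x_h^1,\dots,x_h^K\})$. Let $\pi^*$ maximize $J$ over all joint policies.

## 4 Main Results

### 4.1 UCB-Based Greedy Value Iteration

**Algorithm description.** Given $T$, $\delta\in(0,1)$ and $\epsilon>0$, the parameters of Chen et al. are
$$\iota=\log\frac{6S^2ATHK}{\delta},\qquad \eta=\frac{\epsilon}{KH},\qquad N=\Bigl\lceil\frac1{2\eta^2}\log\frac{6KSAH}{\delta}\Bigr\rceil,$$
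$$b(n)=H\sqrt{\frac{2S\iota}{n}}+\frac{3HS\iota}{n}.$$
Let $n_{i,h}(x)$ count agent $i$'s visits to $x$ at step $h$ in earlier episodes. Let $\widehat P_{i,h}(\cdot\mid x)$ be the empirical next-state distribution, or any fixed distribution if the count is zero.

> **Algorithm 1: UCB-GVI, one episode.** For $i=1,\dots,K$, perform steps 1–3.
>
> 1. Using the simulations of the preceding agents, set
> $$\widehat R_{i,h}(x)=\frac1N\sum_{l=1}^N\Delta f\bigl(\{\tilde x^j_{h,l}\}_{j<i},\,x\bigr).$$
> 2. Set $\widehat V_{i,H+1}=0$. For $h=H,\dots,1$, let $\widehat Q_{i,h}(x)=H$ if $n_{i,h}(x)=0$, and otherwise let
> $$\widehat Q_{i,h}(x)=\widehat R_{i,h}(x)+\widehat P_{i,h}\widehat V_{i,h+1}(x)+b(n_{i,h}(x))+\eta.$$
> Choose $\pi_{i,h}(s)\in\arg\max_a\widehat Q_{i,h}(s,a)$ and set
> $$\widehat V_{i,h}(s)=\min\bigl\{H,\ \max_a\widehat Q_{i,h}(s,a)\bigr\}.\tag{1}$$
> 3. Simulate $N$ independent trajectories $(\tilde x^i_{h,l})_{h\le H}$ of $\pi_i$ under $\widehat P_i$.
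>
> Then execute $\pi=(\pi_1,\dots,\pi_K)$ and update the counts.

The minimum with $H$ in (1), which we call the *cap*, is our only change to the printed algorithm. Section 4.2 explains why it is there.

**Regret definition.** If $\pi^k$ is the policy of episode $k$, the $1/2$-regret is
$$\mathcal R_{T,1/2}=\sum_{k=1}^T\Bigl(\tfrac12J(\pi^*)-J(\pi^k)\Bigr).$$

**Technical overview.** The proof has two parts.

*Part I: From the team to single agents.* Submodularity bounds the reward of every joint configuration by a constant plus one term per agent. Single-agent optimism bounds the total of each agent's terms, however $\pi^*$ coordinates the team.

*Part II: From simulation to execution.* We run a real and a simulated copy of each agent and keep them together for as long as possible. One telescoping sum bounds the optimistic value by the simulated marginal reward plus twice the real bonus. The same coupling compares the simulated and real team rewards.

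**Theorem 1 (Regret bound for UCB-GVI).** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal R_{T,1/2}\le20H^2KS\sqrt{AT\iota}+3\epsilon T\sqrt{KSH\iota}.$$
*In particular, $\mathcal R_{T,1/2}\le23H^2KS\sqrt{AT\iota}$ whenever $\epsilon\le T^{-1/2}$.*

The proof is in Appendix A. Chen et al. take $\epsilon=O(1/T)$ and arrive at
$$O\bigl(S^2AH^3K^2\iota\log T+H^2KS\sqrt{AT\iota}\bigr).\tag{2}$$
Theorem 1 gives (2), without its first term, for all values of the parameters. Its proof needs no value function on $\mathcal S^K$, no marginal policy of $\pi^*$, no expansion of product kernels and no variance-dependent concentration.

### 4.2 The Algorithm without the Cap

Chen et al. use the bound $H$ on their optimistic values when they apply their Lemma 9, and again when they bound their martingale increments (their Appendices D.4.3 and D.4.7). Their definitions do not ensure this bound, since $b(1)>3H$. The next result shows that the omission affects the conclusion.

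**Proposition 2.** *Remove the cap from (1). There are instances with $K=H=2$, $S=4$ and $A=3$, and parameters with $\iota\to\infty$, $T=\Theta(\iota^{1.5})$ and $\epsilon=1/T$, for which*
$$\Pr\bigl(\mathcal R_{T,1/2}\ge\iota^{1.4}/3\bigr)>\delta.$$

On these instances, (2) is $O(\iota^{1.25})$. Thus (2) with an absolute constant, which is what the original proof derives, fails for the uncapped algorithm. Its leading term is nevertheless correct.

**Theorem 3.** *Remove the cap from (1), and let $\epsilon\le T^{-1/2}$. With probability at least $1-\delta$,*
$$\mathcal R_{T,1/2}=O\bigl(H^2KS\sqrt{AT\iota}+S^3AH^4K\iota^3\bigr).$$

Both proofs are in Appendix B. Theorem 3 gives (2) for the uncapped algorithm when $T\ge H^4S^4A\iota^5$. The statement of Chen et al. also allows unspecified polylogarithmic factors. We do not decide whether the uncapped algorithm satisfies (2) for smaller $T$ when further powers of $\iota$ are allowed.

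## Impact Statement

This work concerns the analysis of an existing algorithm, and we expect no direct societal effect from it.

## References

- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- W. Chen, C. Qian, S. Xing, Y. Zhou and V. G. Crawford. Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810, 2026.
- M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions—II. *Mathematical Programming Study* 8, 1978.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR* 11, 2010.
- R. R. Kumar, P. Varakantham and A. Kumar. Decentralized planning in stochastic environments with submodular rewards. *AAAI*, 2017.
- J. Liu, L. Ballotta, F. Li, Y. Tang and R. Carli. Compute-aware submodular online learning in open multi-agent systems. arXiv:2611.34211, 2026.
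- S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
- G. Neu and C. Pike-Burke. A unifying view of optimism in episodic reinforcement learning. *NeurIPS*, 2020.
- I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. *NeurIPS*, 2014.
- Y. Zolfimoselo, N. Geroliminis and M. Kamgarpour. Cooperative multi-agent reinforcement learning with submodular trajectory rewards. arXiv:2611.04774, 2026.

# Appendix

## A Appendix for Section 4.1

Fix an episode, and hold its counts, estimates and policy $\pi$ fixed. Let $(x_h^i)_h$ and $(\hat x_h^i)_h$ be fresh trajectories of $\pi_i$ under $P_i$ and $\widehat P_i$ respectively, independent across agents. Put $B_h^i=\{\hat x_h^1,\dots,\hat x_h^i\}$, with $B_h^0=\emptyset$, and define
$$R_{i,h}(x)=\mathbb E\,\Delta f(B_h^{i-1},x),\qquad G_i=\mathbb E\sum_hR_{i,h}(\hat x_h^i),\qquad \widehat J=\mathbb E\sum_hf(B_h^K).$$
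Note that $0\le R_{i,h}\le1$. By independence, $G_i=\mathbb E\sum_h[f(B_h^i)-f(B_h^{i-1})]$, so
$$\sum_iG_i\le\widehat J.\tag{3}$$

Let $u(0)=1$ and $u(n)=\min\{1,b(n)/H\}$ for $n\ge1$. Define
$$u_{i,h}(x)=u(n_{i,h}(x)),\qquad U_i=\mathbb E\sum_hu_{i,h}(x_h^i),\qquad U=\sum_iU_i.$$
We write $U^k$ for the value of $U$ in episode $k$. Finally, let $\rho=\eta\sqrt{2KSH\iota}$, so that $\rho\ge\eta$.

### A.1 High Probability Event

**Lemma 1.** *With probability at least $1-2\delta/3$, all of the following hold.*

(a) *In every episode, $|\widehat R_{i,h}(x)-R_{i,h}(x)|\le\rho$ for all $i,h,x$.*

(b) *In every episode, $\mathrm{TV}\bigl(\widehat P_{i,h}(\cdot\mid x),P_{i,h}(\cdot\mid x)\bigr)\le u_{i,h}(x)$ for all $i,h,x$.*

(c) $\sum_kU^k\le10KHS\sqrt{AT\iota}$.

*Proof.* (a) Later policies depend on earlier agents' simulations, so we take a union bound over policies. Condition on the previous episodes. For each agent and each deterministic local policy, draw a batch of $N$ simulations in advance, and let the algorithm read the batch of the policy it selects. This does not change its law.

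For a fixed tuple of policies, $\widehat R_{i,h}(x)$ is an average of $N$ independent variables in $[0,1]$ with mean $R_{i,h}(x)$. By Hoeffding's inequality, its error exceeds $\rho$ with probability at most
$$2e^{-2N\rho^2}\le2e^{-2KSH\iota}\le2A^{-KSH}e^{-\iota}.$$
There are $A^{KSH}$ tuples and $TKHSA$ choices of $(k,i,h,x)$. Hence (a) fails with probability at most $\delta/3$.

(b) The claim is trivial when $u_{i,h}(x)=1$. For each $(i,h,x)$, draw its successive next states in advance. Apply Hoeffding's inequality to each subset of $\mathcal S$. The empirical law of the first $n$ draws has total variation error above $\sqrt{S\iota/n}$ with probability at most $2^Se^{-2S\iota}\le e^{-\iota}$. Since $\sqrt{S\iota/n}\le b(n)/H$, a union bound over $i,h,x$ and $n\le T$ shows that (b) fails with probability at most $\delta/6$.

(c) Put $y=S\iota/(n+1)$. If $y\le1/9$, then $n\ge1$ and $u(n)\le2\sqrt y+6y\le4\sqrt y$. Otherwise $u(n)\le1\le4\sqrt y$.

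Let $Z^k\in[0,KH]$ be the sum of the $u_{i,h}$ along the trajectories executed in episode $k$. Let $m_{i,h}(x)$ be the final counts, so that $\sum_xm_{i,h}(x)=T$. By Cauchy–Schwarz,
$$\sum_kZ^k\le4\sqrt{S\iota}\sum_{i,h,x}\ \sum_{j=1}^{m_{i,h}(x)}\frac1{\sqrt j}\le8\sqrt{S\iota}\sum_{i,h,x}\sqrt{m_{i,h}(x)}\le8KHS\sqrt{AT\iota}.$$
Given everything before the execution of episode $k$, the mean of $Z^k$ is $U^k$. Azuma's inequality gives $\sum_k(U^k-Z^k)\le KH\sqrt{2T\iota}$, except with probability $e^{-\iota}\le\delta/6$. Adding the two bounds proves (c). ∎

We assume this event for the rest of Appendix A.

### A.2 Key Lemmas

Let $(y_h^i)$ denote the state-action pairs of a team that follows $\pi^*$ in the true model.

**Lemma 2 (Greedy inequality).** $\displaystyle J(\pi^*)\le\widehat J+\sum_i\mathbb E\sum_hR_{i,h}(y_h^i)$.

*Proof.* Fix any $y^1,\dots,y^K\in\mathcal X$ and add them to $B_h^K$ one at a time. The set that receives $y^i$ contains $B_h^{i-1}$, so Assumption 1 gives
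$$f(\{y^1,\dots,y^K\})\le f(B_h^K\cup\{y^1,\dots,y^K\})\le f(B_h^K)+\sum_i\Delta f(B_h^{i-1},y^i).$$
Averaging over the simulated trajectories yields
$$f(\{y^1,\dots,y^K\})\le\mathbb Ef(B_h^K)+\sum_iR_{i,h}(y^i).$$
Now substitute $y^i=y_h^i$, take expectations and sum over $h$. ∎

**Lemma 3 (Coupling).** *We have*

(a) $\widehat J\le J(\pi)+HU$;

(b) $\widehat V_{i,1}(\bar s^i)\le G_i+2HU_i+2H\rho$ *for every $i$.*

*Proof.* Fix an agent $i$ and omit its index from kernels, functions and trajectories. Define
$$M_h(s'\mid x)=\min\{P_h(s'\mid x),\widehat P_h(s'\mid x)\}.$$
By Lemma 1(b), $M_h(\cdot\mid x)$ has total mass at least $1-u_h(x)$.

Start the real and simulated copies together. While they are together at a pair $x$, move both to $s'$ with probability $M_h(s'\mid x)$. With the remaining probability they *separate*: they draw their next states from the normalized remainders $P_h-M_h$ and $\widehat P_h-M_h$, and follow their own kernels afterwards. Each copy has the correct law. Let $I_h$ indicate that they are still together at step $h$.

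(a) The copies separate with probability at most $\sum_h\mathbb E[I_hu_h(x_h)]\le U_i$. Use this coupling independently for each agent. The two team returns lie in $[0,H]$, and they agree unless some agent's copies separate. This happens with probability at most $U$.

(b) We claim that, for $x=(s,\pi_h(s))$,
$$\widehat V_h(s)\le R_h(x)+2Hu_h(x)+2\rho+M_h\widehat V_{h+1}(x).\tag{4}$$
If $u_h(x)=1$, this follows from $\widehat V_h\le H$. Otherwise $x$ has been visited and its bonus equals $Hu_h(x)$. Then (4) follows from the formula for $\widehat Q_h(x)$, because $\widehat R_h+\eta\le R_h+2\rho$ and $(\widehat P_h-M_h)\widehat V_{h+1}\le Hu_h$.

Evaluate (4) at $x_h=(s_h,a_h)$, multiply by $I_h$, take expectations and sum over $h$. By construction,
$$\mathbb E[I_h\,M_h\widehat V_{h+1}(x_h)]=\mathbb E[I_{h+1}\widehat V_{h+1}(s_{h+1})],$$
so the sum telescopes. Since $x_h=\hat x_h$ when $I_h=1$, we obtain
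$$\widehat V_1(\bar s)\le\sum_h\mathbb E\Bigl[I_h\bigl(R_h(\hat x_h)+2Hu_h(x_h)+2\rho\bigr)\Bigr].$$
All terms are nonnegative, and dropping $I_h$ proves (b). ∎

### A.3 Optimistic Estimate

**Lemma 4.** *For every $i$, we have $\mathbb E\sum_hR_{i,h}(y_h^i)\le\widehat V_{i,1}(\bar s^i)+H\rho$.*

*Proof.* Omit the index $i$ and put $W_h=\min\{\widehat V_h,H-h+1\}$. We claim that, for every $x=(s,a)$,
$$R_h(x)+P_hW_{h+1}(x)\le\min\{\widehat Q_h(x),H-h+1\}+\rho\le W_h(s)+\rho.\tag{5}$$
The second inequality follows from the definition of $\widehat V_h$. For the first, the left side is at most $H-h+1$, which settles the case of unvisited $x$. For visited $x$, it is also at most $\widehat Q_h(x)+\rho$, because Lemma 1 gives $R_h\le\widehat R_h+\rho$ and
$$P_hW_{h+1}(x)\le\widehat P_hW_{h+1}(x)+Hu_h(x)\le\widehat P_h\widehat V_{h+1}(x)+b(n_h(x)).$$

Given the whole team's history under $\pi^*$, the agent's next state has law $P_h(\cdot\mid y_h)$. Therefore the expectation of (5) at $x=y_h$ telescopes over $h$. The lemma follows from $W_{H+1}=0$ and $W_1\le\widehat V_1$. ∎

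### A.4 Proof of Main Theorem

In each episode,
$$
\begin{aligned}
J(\pi^*)&\le\widehat J+\sum_i\widehat V_{i,1}(\bar s^i)+KH\rho&&\text{by Lemmas 2 and 4}\\
&\le2\widehat J+2HU+3KH\rho&&\text{by Lemma 3(b) and (3)}\\
&\le2J(\pi)+4HU+3KH\rho&&\text{by Lemma 3(a).}
\end{aligned}
$$
Divide by two, sum over episodes and apply Lemma 1(c):
$$\mathcal R_{T,1/2}\le2H\sum_kU^k+\tfrac32TKH\rho\le20H^2KS\sqrt{AT\iota}+3\epsilon T\sqrt{KSH\iota}.$$
This proves Theorem 1. ∎

## B Appendix for Section 4.2

Throughout this appendix, $\widehat V_{i,h}(s)=\max_a\widehat Q_{i,h}(s,a)$.

### B.1 Proof of Theorem 3

Only Lemma 3(b) used the cap, so we replace that step. We again omit the agent index where possible. Since $1+b(1)+\eta\le7HS\iota$, backward induction gives $\widehat V_h\le7H^2S\iota$.

Apply Bernstein's inequality to the draws in the proof of Lemma 1(b), with a union bound over $i,h,x,s',n$. Except with probability $\delta/6$, every pair with count $n\ge1$ satisfies
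$$\widehat P_h(s'\mid x)\le P_h(s'\mid x)+\sqrt{\frac{2P_h(s'\mid x)\iota}{n}}+\frac\iota n\le\Bigl(1+\frac1H\Bigr)P_h(s'\mid x)+\frac{2H\iota}{n}.$$
Now take $M_h=\min\{\widehat P_h,(1+1/H)P_h\}$. At such a pair, $(\widehat P_h-M_h)\widehat V_{h+1}\le14H^3S^2\iota^2/n$. Hence, for $x=(s,\pi_h(s))$,
$$\widehat V_h(s)\le R_h(x)+2\rho+c(n_h(x))+M_h\widehat V_{h+1}(x),\qquad c(n)=2H\sqrt{\frac{S\iota}{n+1}}+\frac{34H^3S^2\iota^2}{n+1}.$$
This also holds at unvisited pairs, since $c(0)\ge H$.

Unroll this inequality. The weight of a path under $M$ is at most its probability under $\widehat P$, and at most $e$ times its probability under $P$. Thus
$$\widehat V_{i,1}(\bar s^i)\le G_i+2H\rho+e\,\mathbb E\sum_hc(n_{i,h}(x_h^i)).$$

Let $Y^k$ be the realized value of $\sum_{i,h}c(n_{i,h}(x_h^i))$ in episode $k$, and let $\mu^k$ be its conditional mean before execution. The chain of inequalities in Appendix A.4 now gives
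$$\mathcal R_{T,1/2}\le H\sum_kU^k+\frac e2\sum_k\mu^k+\frac32TKH\rho.\tag{6}$$

We have $0\le Y^k\le\Lambda:=36KH^4S^2\iota^2$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\bigl(\sum_{k\le t}(\mu^k/2-Y^k)/\Lambda\bigr)$ is a supermartingale. By Markov's inequality,
$$\sum_k\mu^k\le2\sum_kY^k+2\Lambda\iota,$$
except with probability $e^{-\iota}\le\delta/6$. Counting visits as in Lemma 1(c), and using $\sum_{j\le T}1/j\le\iota$, gives
$$\sum_kY^k\le4H^2KS\sqrt{AT\iota}+34S^3AH^4K\iota^3.$$
Substituting these bounds and Lemma 1(c) into (6) proves the theorem. The failure probabilities sum to at most $\delta$. ∎

### B.2 Proof of Proposition 2

The example makes each agent chase a very large bonus at a state it rarely reaches. All asymptotics are as $\iota\to\infty$.

**The instance.** The states are $\bar s^1,\bar s^2,y,z$ and the actions are $1,2,3$. Under every first action, an agent moves to $y$ with probability $p=\iota^{-1/2}$ (a *hit*) and to $z$ otherwise (a *miss*). With $\gamma=\iota^{-1/6}$, take the weighted coverage function
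$$f(B)=\tfrac12\,\mathbb I\{(\bar s^1,1)\in B\text{ or }(\bar s^2,1)\in B\}+(\tfrac12-\gamma)\,\mathbb I\{(\bar s^1,2)\in B\}.$$
The optimal value is $1-\gamma$. Call an agent's first action in an episode its *play*. The $1/2$-regret of an episode is always at least $-1$. It is at least $-\gamma/2$ unless agent 1 plays 2, and it equals $(1-\gamma)/2$ if both agents play 3.

Let $n_0=\Theta(\iota)$ solve $b(n_0)=2$, and set
$$m=\lceil\iota^{0.95}\rceil,\qquad D=\iota^{1.4},\qquad T=\Bigl\lceil\frac{n_0-m}{p}+D\Bigr\rceil,\qquad\epsilon=\frac1T,\qquad\delta=6S^2ATHKe^{-\iota}.$$

At $y$ and $z$, an untried action has $\widehat Q=2$, and an action tried $n$ times has $\widehat Q=b(n)+\eta$. An agent therefore repeats one action at $y$ until hit number $n_0+O(1)$, when it tries a second action. Call that episode its *switch*.

**A modified environment.** For each agent and action, draw a list of independent Bernoulli$(p)$ outcomes for its successive plays. Override them in two ways:

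- the agent's first $m$ plays of action 3 are hits;
- all plays after its switch are misses (this rule takes priority).

Apply Bernstein's inequality with $t=\iota^{0.01}$. With probability $1-o(1)$, every prefix of each original list with length between $m$ and $T$ has mean within $\iota^{-0.7}$ of $p$. Assume this event.

Fix an agent. Let $n_a$ and $q_a$ count its plays and hits with action $a$, and let $q=\sum_aq_a$. Up to the switch,
$$q_a=pn_a+\mathbb I\{a=3\}\min\{n_3,m\}+O(\iota^{0.8}).\tag{7}$$
Write $\widehat V$ for its step-2 value and $w=\widehat V(y)-\widehat V(z)$. At its initial state, a tried action has
$$\widehat Q(a)=\widehat R(a)+b(n_a)+\frac{q_a}{n_a}\,w+\widehat V(z)+\eta,\qquad0\le\widehat R(a)\le\tfrac12.\tag{8}$$

**Up to the switch.** An action at $z$ has $\widehat Q\le1/4$ after $O(\iota)$ uses, and there are only $O(\iota)$ hits in total. So after $O(\iota)$ episodes, $\widehat V(z)\le1/4$ permanently. Also $\widehat V(y)\ge2$, and $q\widehat V(y)\le q(3+b(q))=O(\iota)$ when $q\ge1$. From then until the switch, the third term of (8) lies between $0$ and $O(\iota/n_a)$.

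An action with $n_a<m$ has $\widehat Q\ge2$. For a large constant $C$, an action with $n_a\ge C\iota$ has $\widehat Q<2$. Hence every action is played $m$ times within $O(\iota)$ episodes. By (7), only $O(m)=o(\iota)$ hits occur in that time, so the switch comes later. Summing (7) over $a$ now places each agent's switch at episode
$$\frac{n_0-m}{p}+O(\iota^{1.3})=T-D+O(\iota^{1.3}).$$

Between these initial episodes and its switch, (8) shows that agent 1 prefers action 2 to action 1 only if $b(n_2)+O(\iota/n_2)\ge\gamma$. It therefore plays 2 only $O(\iota/\gamma^2)$ times. The regret up to the later of the two switches is at least
$$-O(\gamma T+\iota/\gamma^2+\iota^{1.3})=-O(\iota^{4/3}).$$

**After the switch.** The second action at $y$ keeps count one, so $w\ge b(1)-1/4\ge\iota$. Only $O(D)$ episodes remain, and $pD=o(m)$. By (7), throughout these episodes
$$\frac{q_3}{n_3}\ge p+\frac{m}{2T}=p+\Omega(\iota^{-0.55}).$$
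For $a=1,2$, we have $n_a\ge m$ and $q_a/n_a\le p+\iota^{-0.7}$. By (8),
$$\widehat Q(3)-\widehat Q(a)\ge\Omega(\iota^{0.45})-\tfrac12-b(m)>0,$$
since $b(m)=O(\iota^{0.05})$. Both agents thus play 3 in the last $(1-o(1))D$ episodes. The total regret is at least $D/3$ for large $\iota$.

**Returning to the true environment.** Each history just described has at most $2m$ forced hits and $O(D)$ forced misses. Its true probability is therefore at least
$$p^{2m}(1-p)^{O(D)}=e^{-o(\iota)}$$
times its probability in the modified environment. Hence the regret is at least $D/3$ with true probability at least $e^{-o(\iota)}$. For large $\iota$, this exceeds $\delta=e^{-\iota+O(\log\iota)}$. ∎

## C Technical Lemmas

We use the following standard inequalities, for $t>0$.

**Lemma 5 (Hoeffding and Bernstein).** *Let $\bar X$ be the average of $n$ independent, identically distributed variables in $[0,1]$ with mean $\mu$. Then*
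$$\Pr(\bar X-\mu>t)\le e^{-2nt^2},\qquad\Pr\Bigl(\bar X-\mu>\sqrt{2\mu t/n}+t/n\Bigr)\le e^{-t}.$$
*Both bounds also hold with $\mu-\bar X$ in place of $\bar X-\mu$.*

**Lemma 6 (Azuma).** *If $\xi_1,\dots,\xi_T$ are martingale differences with $|\xi_k|\le c$, then $\Pr\bigl(\sum_k\xi_k>c\sqrt{2Tt}\bigr)\le e^{-t}$.*
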